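\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}_h}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\av}[3]{\langle #1\rangle_{#2,#3}}
\newcommand{\diam}{\operatorname{diam}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{exam}{Example}[section]

\title{Gradient Conditioning of Linear Finite Volume Element and Finite Element
Methods on Shape-Regular Planar Meshes with Positive Circumcentric Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear finite volume element and finite element methods are studied in the
$L^p$ norms of the gradient, for diffusion problems with a Lipschitz diffusion
matrix on a convex polygon. The mesh satisfies a minimum angle condition, and
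the element size may vary as fast as that condition allows. It is assumed that
the circumcentric cell of each interior vertex, formed in the metric of the
inverse diffusion matrix, has a signed area of at least a fixed fraction of the
area of the vertex patch. This holds for meshes that, in this metric, are
Delaunay or have all angles uniformly above $30^\circ$. The finite volume
element method also needs the largest element to be sufficiently small. Under
these assumptions the $L^p$ condition number is shown to be bounded for
$1<p<\infty$ and at most logarithmic for $p=\infty$. Discrete $W^{2,p}$
regularity for $p\ge2$ close to $2$, and best approximation in $W^{1,\infty}$
up to one logarithm, are obtained as well. It is further shown that the minimum
angle condition alone is not enough. For Poisson's equation with a smooth
solution there are meshes, with size tending to zero and all angles between
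$8^\circ$ and $127^\circ$, on which the gradients computed by both methods are
unbounded.
\end{abstract}

\noindent\textbf{Abbreviated title.} Gradient Conditioning on Graded Planar Meshes

\section{Introduction}

The finite volume element method (FVEM) computes a finite element function
whose diffusive flux is balanced on every cell of a dual mesh
\cite{BR,LCW}. Since the flux is often the quantity of interest, one wants the
computed gradient to be accurate at each point. This matters most where an
adaptive mesh has been refined.

The effect of mesh nonuniformity on the algebraic system is well studied. Bank
and Scott \cite{BS} and Kamenski, Huang, and Xu \cite{KHX} show for the finite
element method (FEM) that diagonal scaling essentially removes the effect of
varying element sizes from the spectral condition number. Wang, Huang, and Li
\cite{WHL} study the same question for the nonsymmetric FVEM matrix. These
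condition numbers govern the speed of iterative solvers. Accuracy is governed by
a different one, namely the factor by which a perturbation of the fluxes can be
amplified in the computed gradient. In $L^2$ this factor is controlled by
coercivity. Its control in $L^p$ with $p\neq2$, and above all in $L^\infty$, is
the basis of pointwise error analysis.

Here the role of mesh nonuniformity is much less clear. For FEM, Rannacher and
Scott \cite{RS} prove $W^{1,\infty}$ stability on quasi-uniform meshes of convex
polygons, and Diening, Rolfes, and Salgado \cite{DRS} give a pointwise
refinement on such meshes. Maximum norm estimates for FVEM on quasi-uniform
meshes are found in \cite{CL,ELL}. Eriksson \cite{Er} for $L^\infty$, and
Demlow, Leykekhman, Schatz, and Wahlbin \cite{DLSW} for $W^{1,\infty}$, allow
graded meshes, provided that the element size changes sufficiently slowly.
Restrictions of this kind also appear in $L^2$ estimates that involve the local
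mesh size \cite{DS,Ma}. Without them, local energy estimates are known
\cite{DGS}, as are H\"older estimates for the solution under nonobtuseness-type
conditions \cite{DSS}. Neither gives a mesh-independent pointwise bound for the
gradient. To our knowledge it has been open whether the slow variation is
needed or is only an artifact of the proofs.

The obstacle is that these proofs compare the discrete Green function with the
continuous one. The comparison needs the elements to be small relative to their
distance from the pole. On a mesh refined geometrically toward a point, the two
lengths are comparable at every scale. The discrete operator is then not close
to the differential operator at any scale, and it can have singular solutions of
its own.

This paper treats the question for linear elements on a convex polygon, with a
Lipschitz diffusion matrix $\D$ and a minimum angle condition. There are two
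main results.
\begin{enumerate}
\item Suppose that the circumcentric cells, formed in the metric $\D^{-1}$, have
uniformly positive signed area, and for FVEM that the largest element is
sufficiently small. Then no restriction on the grading is needed. The condition
number is bounded in $L^p$ for $1<p<\infty$ and is at most logarithmic in
$L^\infty$ (Theorem~\ref{thm:cond}). Error estimates follow in $W^{1,p}$ and
$W^{1,\infty}$ for both methods, and in $L^2$ and $L^\infty$ for FEM.
\item The minimum angle condition alone is not sufficient. Even for Poisson's
equation with a smooth solution, the computed gradient can grow like a negative
power of the smallest element size (Theorem~\ref{thm:counter}). In particular,
the Ritz projection is not $W^{1,\infty}$ stable, even up to logarithms, on
general shape-regular meshes.
\end{enumerate}
The area condition is explicit and is checked vertex by vertex. For meshes with
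a minimum angle it is weaker than the Delaunay condition, which is used to
obtain discrete maximum principles (see \cite{Hu}). It does not make the
stiffness matrix an $M$-matrix.

Our proof uses no continuous Green function. The gradients of a piecewise linear
function around a vertex form a closed polygon, and the signed areas of these
polygons sum to zero. A row of the stiffness matrix is, up to a factor, the
mixed area of this polygon with the circumcentric cell. Minkowski's inequality
for mixed areas then bounds the jumps of the gradient by the residual.

Several ideas are borrowed. The argument is a discrete version of the classical
use of $\int\det\nabla^2u$ for planar elliptic equations (Bernstein, Miranda,
Talenti; compare \cite[Chapter~12]{GT}). Discrete Miranda--Talenti inequalities
such as those in \cite{NW} have the gradient jumps on the right-hand side,
whereas here the jumps are what must be estimated. The signature of the area
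form is classical \cite{BG}, and we derive it by Hurwitz's Fourier method.
Combining it with a vanishing sum of areas goes back to Weyl's work on the
rigidity of convex polyhedra \cite{We}, and mixed areas serve as mean curvatures
in \cite{BPW}. The passage from $L^2$ to $L^p$ uses Gehring's lemma and a
theorem of Shen.

The methods and the mesh conditions are introduced in \S\ref{sec:form}.
Discrete regularity and conditioning are the subject of \S\ref{sec:cond}, and
error estimates are derived in \S\ref{sec:err}. Examples, including the
counterexample, are given in \S\ref{sec:ex}, and \S\ref{sec:concl} contains
conclusions. Appendix~A expresses the area condition in terms of angles.

\section{Linear finite volume element formulation}\label{sec:form}

Let $\Omega\subset\R^2$ be a bounded convex polygon and consider
\begin{equation}\label{bvp}
-\nabla\cdot(\D\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
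\end{equation}
where $f\in L^q(\Omega)$ for some $q>1$. The matrix $\D(x)$ is symmetric, has
eigenvalues in $[\underline d,\overline d]$ with $\underline d>0$, and satisfies
$\|\D(x)-\D(y)\|\le L|x-y|$. The \emph{sides} of $\Omega$ are the maximal
segments of $\partial\Omega$, and their endpoints are the \emph{corners}.

Let $\T$ be a conforming triangulation of $\Omega$. We write $h_K$ for the
diameter of $K$, and $h$ and $h_{\min}$ for the largest and smallest $h_K$. The
patch of a vertex $P$ is $\omega_P$, and $h_P=\max_{K\subset\omega_P}h_K$. Set
\[
\ell_h=1+\ln(\diam\Omega/h_{\min}).
\]
The space $U^h$ consists of the continuous piecewise linear functions that
vanish on $\partial\Omega$. Its nodal basis is $\{\phi_P\}$, and $I_h$ is nodal
interpolation. Joining the centroid of each element to the midpoints of its
edges gives the dual cells $K_P^*$. For $v\in U^h$, the function $\Pi_h^*v$
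equals $v(P)$ on $K_P^*$. The FVEM solution $u^h\in U^h$ satisfies
\begin{equation}\label{fvem}
a_h(u^h,\Pi_h^*v):=-\sum_Pv(P)\int_{\partial K_P^*}(\D\nabla u^h)\cdot n\ud s
=(f,\Pi_h^*v),\qquad\forall v\in U^h .
\end{equation}
The FEM solution satisfies $\int_\Omega\D\nabla u^h\cdot\nabla v=(f,v)$ instead.
We treat the two together. The form $b(w,v)$ on $U^h\times U^h$ stands for
$a_h(w,\Pi_h^*v)$ or for $\int_\Omega\D\nabla w\cdot\nabla v$, and $A$ is the
stiffness matrix, so that $(Aw)_P=b(w,\phi_P)$.

Let $P$ be an interior vertex and $K_1,\dots,K_m$ the elements around it in
counterclockwise order. Let $c_i$ be the circumcenter of $K_i$ in the constant
metric $\D(P)^{-1}$. The \emph{circumcentric cell} of $P$ is the closed polygon
$c_1\cdots c_m$, which may intersect itself. Its signed area is
\[
\mu_P=\frac12\sum_{i=1}^m\det(c_i,c_{i+1}),\qquad c_{m+1}=c_1 .
\]
This cell is used only in the analysis. Our mesh conditions are as follows.
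\begin{itemize}
\item[(M1)] All angles of all elements are at least $\theta>0$.
\item[(M2)] $\mu_P\ge c_*|\omega_P|$ at every interior vertex $P$, where $c_*>0$.
\item[(M3)] For FVEM only: $C_\theta Lh\le\underline d/2$, with $C_\theta$ from
Lemma~\ref{lem:flux}.
\end{itemize}
Condition (M3) is void when $\D$ is constant. The constants $c$, $C$, and
$\Lambda$ below depend only on $\Omega$, $\theta$, $c_*$, $\underline d$,
$\overline d$, $L$, and the exponents involved. By (M1), a patch has a bounded
number of elements, their diameters are comparable, and $|K|\ge ch_K^2$.

In an element $K$ with vertices $P_1,P_2,P_3$, let $S_{ij}$ be the segment
between $K_{P_i}^*$ and $K_{P_j}^*$. Let $n_{ij}$ be its unit normal pointing
into $K_{P_j}^*$. For $w$ that is $C^1$ or $W^{2,1}$ on each element, define the
piecewise constant field
\begin{equation}\label{Fw}
F(w)|_K=\frac1{|K|}\sum_{i<j}(P_j-P_i)\int_{S_{ij}}(\D\nabla w)\cdot n_{ij}\ud s .
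\end{equation}

\begin{lem}\label{lem:flux}
Assume \textup{(M1)} and \textup{(M3)}. Then
$a_h(w,\Pi_h^*v)=\int_\Omega F(w)\cdot\nabla v$ for $v\in U^h$. For either method
there is a piecewise constant matrix $\D_h$ such that
$b(w,v)=\int_\Omega\D_h\nabla w\cdot\nabla v$ on $U^h\times U^h$ and
\begin{equation}\label{Dh}
\|\D_h-\D\|\le C_\theta Lh_K\ \text{ on }K,\qquad
\xi\cdot\D_h\xi\ge\tfrac12\underline d\,|\xi|^2\quad\forall\xi\in\R^2 .
\end{equation}
Here $C_\theta\ge1$ depends only on $\theta$.
\end{lem}

\begin{proof}
The segment $S_{ij}$ contributes
$(v(P_j)-v(P_i))\int_{S_{ij}}(\D\nabla w)\cdot n_{ij}$ to $a_h$. Since
$v(P_j)-v(P_i)=\nabla v\cdot(P_j-P_i)$, the first claim follows.

The part of $\partial K_{P_i}^*$ inside $K$ joins two edge midpoints, so the
integral of $n$ over it is $-|K|\nabla\phi_{P_i}$. Hence $F(w)=\D\nabla w$ on
$K$ if $\D$ is constant and $w$ is linear there, as in \cite{BR}. In general,
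define $\D_h$ on $K$ by $F(w)=\D_h\nabla w$ for linear $w$. Replacing $\D$ in
\eqref{Fw} by its value at $x\in K$ gives
$\|\D_h-\D(x)\|\le3Lh_K^3/|K|\le C_\theta Lh_K$. Condition (M3) then gives the
second bound. For FEM, $\D_h$ is the mean of $\D$ on $K$, and both bounds are
immediate.
\end{proof}

In \S\ref{sec:cond} only \eqref{Dh} is used. The results there therefore apply
to $A^T$ as well.

We finish with a lemma that allows us to use ordinary discs on graded meshes.
All functions are extended by zero outside $\Omega$. For a disc $B$, the
concentric disc with $k$ times the radius is $kB$, and
$\av{\psi}{p}{B}=(|B|^{-1}\int_B|\psi|^p)^{1/p}$. We abbreviate
$\|\cdot\|_p=\|\cdot\|_{L^p(\Omega)}$.

Let $\tilde h$ be the continuous piecewise linear function on $\overline\Omega$
with nodal values $h_P$. By (M1), $h_K\le\tilde h\le Ch_K$ on $K$, and
$\tilde h$ has a Lipschitz constant $M=M(\theta)\ge1$. A disc $B(x_0,r)$ with
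$x_0\in\overline\Omega$ is called \emph{small} if $r\le\tilde h(x_0)/(2M)$ and
\emph{large} otherwise.

\begin{lem}\label{lem:disc}
Assume \textup{(M1)}. If $B$ is small, then $\sup_B|\psi|\le C\av{\psi}{1}{2B}$
for every $\psi$ that is constant on each element. If $B$ is large and $k\ge1$,
then every patch that meets $kB$ lies in $C_kB$, where $C_k$ depends only on $k$
and $\theta$.
\end{lem}

\begin{proof}
Let $B$ be small and $x\in K\cap B$. Then $\tilde h(x)\ge r$, so $h_K\ge cr$.
Shrinking $K$ about $x$ gives $|K\cap2B|\ge\min(1,r^2/h_K^2)|K|\ge cr^2$, which
proves the first claim. If $B$ is large, then $\tilde h\le(2+k)Mr$ on
$kB\cap\overline\Omega$, which proves the second.
\end{proof}

\section{Conditioning of the stiffness matrix}\label{sec:cond}

A residual vector $\boldsymbol r$ is measured by the smallest flux field that
produces it:
\[
\|\boldsymbol r\|_{-1,p}=\inf\Big\{\|F\|_p:\ r_P=\int_\Omega F\cdot\nabla\phi_P
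\ \text{ for all interior }P\Big\}.
\]
By \eqref{Dh}, $\|Av\|_{-1,p}\le C\overline d\,\|\nabla v\|_p$. We therefore
define the condition number in $L^p$ as
\begin{equation}\label{kappa}
\kappa_p(A)=\overline d\sup_{0\ne v\in U^h}\frac{\|\nabla v\|_p}{\|Av\|_{-1,p}} .
\end{equation}
Coercivity gives $\kappa_2(A)\le2\overline d/\underline d$. Conditions
(M1)--(M3) are assumed throughout this section.

For $v\in U^h$, the oscillation of the gradient at a vertex is
\[
o_P=\max_{K,K'\subset\omega_P}\big|\nabla v|_K-\nabla v|_{K'}\big| ,
\]
except that at a corner we put $o_P=\max_{K\subset\omega_P}\big|\nabla v|_K\big|$.
The discrete counterparts of $|\nabla^2v|$ and $-\nabla\cdot(\D\nabla v)$ are
\[
Hv|_K=h_K^{-1}\max_{P\in K}o_P,\qquad L_hv|_{K_P^*}=\frac{(Av)_P}{|K_P^*|},
\]
with $L_hv=0$ on the cells of boundary vertices. We also write
\[
g=|L_hv|+|\nabla v| .
\]

\subsection{The stiffness matrix as a mixed area}

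Fix a vertex $P$ and let $e_\vartheta=(\cos\vartheta,\sin\vartheta)$. The
\emph{profile} of $v$ at $P$ is the one-sided derivative $s(\vartheta)$ of $v$
at $P$ in the direction $e_\vartheta$. It is continuous and $2\pi$-periodic. On
the sector of an element $K$,
\[
s=\nabla v|_K\cdot e_\vartheta,\qquad s''=-s,\qquad s^2+s'^2=\big|\nabla v|_K\big|^2 .
\]
Define
\[
Q_P(v)=\frac12\int_0^{2\pi}(s^2-s'^2)\ud\vartheta .
\]
Let the edge $e$ leave $P$ in the unit direction $\tau=e_{\vartheta_e}$, and let
$\tau^\perp$ be $\tau$ turned to the left by a right angle. Write
$\partial_{P,e}$ for the derivative along $\tau$. The gradient on the left of $e$
minus the gradient on the right equals $j_e\tau^\perp$ for a number $j_e$. This
number is the same when seen from either endpoint of $e$. For edges on
$\partial\Omega$ it refers to the zero extension of $v$.

\begin{lem}\label{lem:area}
\textup{(a)} For every vertex $P$ and every affine function $\lambda$,
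\begin{equation}\label{Qedge}
Q_P(v)=\frac12\sum_{e\ni P}j_e\,\partial_{P,e}(v-\lambda).
\end{equation}
\textup{(b)} Let $P$ be interior and $\D_0=\D(P)$. Let $t$ be the profile at $P$
of the piecewise linear interpolant $w$ of
$\frac12(\det\D_0)\,(x-P)\cdot\D_0^{-1}(x-P)$. Then
\begin{equation}\label{mixed}
\int_\Omega\D_0\nabla v\cdot\nabla\phi_P=-\int_0^{2\pi}(st-s't')\ud\vartheta,
\qquad Q_P(w)=\mu_P\det\D_0 .
\end{equation}
\end{lem}

\begin{proof}
The derivative $s'$ jumps by $j_e$ at $\vartheta_e$. Integration by parts on
each sector gives, for every periodic Lipschitz function $t$,
\begin{equation}\label{parts}
\int_0^{2\pi}(st-s't')\ud\vartheta=\sum_{e\ni P}j_e\,t(\vartheta_e).
\end{equation}
For $t=\nabla\lambda\cdot e_\vartheta$ the left-hand side is
$\int s(t+t'')=0$. Together with the choice $t=s$, this proves (a).

For (b), integration by parts on each element gives
\[
\int_\Omega\D_0\nabla v\cdot\nabla\phi_P
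=-\sum_{e\ni P}j_e\,\frac{|e|}2\,\tau^\perp\cdot\D_0\tau^\perp .
\]
Since $\tau^\perp\cdot\D_0\tau^\perp=(\det\D_0)\,\tau\cdot\D_0^{-1}\tau$, the
factor multiplying $j_e$ is $t(\vartheta_e)$. So \eqref{parts} gives the first
identity.

For any piecewise linear function, the determinant of the gradients on the right
and on the left of $e$ equals the jump $j_e$ times the derivative along $e$. By
(a), $Q_P(w)$ is therefore the signed area of the polygon with vertices
$\nabla w|_{K_i}$. The circumcenter satisfies
$(c_i-P)\cdot\D_0^{-1}(P'-P)=\frac12(P'-P)\cdot\D_0^{-1}(P'-P)$ for each vertex
$P'$ of $K_i$. Hence $\nabla w|_{K_i}=(\det\D_0)\D_0^{-1}(c_i-P)$. This linear
map has determinant $\det\D_0$, which gives the second identity.
\end{proof}

The next lemma is the only place where (M2) is used.

\begin{lem}\label{lem:local}
For every $v\in U^h$ and every vertex $P$,
\begin{equation}\label{local}
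c\,o_P^2\le-Q_P(v)+C\int_{K_P^*}g^2 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Interior vertices.} Write $s=\bar s+\xi\cdot e_\vartheta+\tilde s$, where
$\bar s$ is the mean and $\tilde s$ contains the Fourier modes of order at least
two. Split the profile $t$ of Lemma~\ref{lem:area} in the same way, and put
$N(s,t)=\int(\tilde s'\tilde t'-\tilde s\tilde t)$. Then
\begin{equation}\label{fourier}
\int_0^{2\pi}(st-s't')=2\pi\bar s\bar t-N(s,t),\qquad
\int_0^{2\pi}(\tilde s^2+\tilde s'^2)\le\frac53N(s,s).
\end{equation}
In particular, $N$ is positive semidefinite. By (M1), $ch_P\le t\le Ch_P$. Hence
(M2) and \eqref{mixed} give
\[
N(t,t)=2\pi\bar t^{\,2}-2\mu_P\det\D_0\le(1-\delta)\,2\pi\bar t^{\,2},
\]
where $\delta\in(0,1)$ is independent of $P$ and of the mesh.

Let $R=|\int_\Omega\D_0\nabla v\cdot\nabla\phi_P|$. From \eqref{mixed},
\eqref{fourier}, and the Cauchy--Schwarz inequality for $N$,
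\[
\sqrt{2\pi}\,|\bar s|\le\sqrt{(1-\delta)N(s,s)}+\frac{R}{\sqrt{2\pi}\,\bar t}.
\]
Young's inequality gives $2\pi\bar s^2\le(1-\delta/2)N(s,s)+CR^2/h_P^2$. Thus
\[
2Q_P(v)=2\pi\bar s^2-N(s,s)\le-\frac\delta2N(s,s)+C\frac{R^2}{h_P^2}.
\]
If $\theta_K\ge\theta$ is the angle of $K$ at $P$, we also have
\[
\sum_{K\subset\omega_P}\theta_K\big|\nabla v|_K-\xi\big|^2
=2\pi\bar s^2+\int_0^{2\pi}(\tilde s^2+\tilde s'^2)
\le\frac83N(s,s)+C\frac{R^2}{h_P^2}.
\]
Together these yield $c\,o_P^2\le-Q_P(v)+CR^2/h_P^2$.

Finally, $\|\D_h-\D_0\|\le Ch_P$ on $\omega_P$, so
$R\le|(Av)_P|+Ch_P\|\nabla v\|_{L^2(\omega_P)}$. The cell $K_P^*$ contains one
third of each element of $\omega_P$. Hence $R^2/h_P^2\le C\int_{K_P^*}g^2$.

\emph{Boundary vertices.} After a rotation, $s$ vanishes outside $(0,\alpha)$,
where $\alpha\le\pi$ by convexity. At a corner $\alpha<\pi$, and
$\int s^2\le(\alpha/\pi)^2\int s'^2$ gives
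$-Q_P(v)\ge c\int(s^2+s'^2)\ge c\,o_P^2$.

If $\alpha=\pi$, write $s=\beta\sin\vartheta+\tilde s$ on $(0,\pi)$, where
$\tilde s$ contains the higher sine modes. Then
\[
-2Q_P(v)=\int_0^\pi(\tilde s'^2-\tilde s^2)\ge\frac35\int_0^\pi(\tilde s^2+\tilde s'^2)
=\frac35\sum_{K\subset\omega_P}\theta_K\big|\nabla v|_K-(0,\beta)\big|^2\ge c\,o_P^2 .
\qedhere
\]
\end{proof}

\subsection{Discrete second derivatives}

By \eqref{Qedge}, $\sum_PQ_P(v)=0$, because each edge appears twice with
opposite signs. The following lemma is the weighted form of this cancellation.

\begin{lem}\label{lem:cacc}
Let $\chi\ge0$ have Lipschitz constant $L_\chi$, and let $\omega(\chi)$ be the
union of the patches of the vertices with $\chi(P)\ne0$. Let $\lambda$ be an
affine function that vanishes on every side containing such a vertex. Then
\begin{equation}\label{cacc}
\sum_P\chi(P)^2o_P^2\le CL_\chi^2\int_{\omega(\chi)}|\nabla(v-\lambda)|^2
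+C\sum_P\chi(P)^2\int_{K_P^*}g^2 .
\end{equation}
\end{lem}

\begin{proof}
If $\chi(P)\neq0$, the edges on $\partial\Omega$ contribute nothing to
\eqref{Qedge}, since both $v$ and $\lambda$ vanish on them. Hence
\[
\sum_P\chi(P)^2Q_P(v)=\frac12\sum_{e=PP'\not\subset\partial\Omega}
j_e\,\partial_{P,e}(v-\lambda)\,\big(\chi(P)^2-\chi(P')^2\big).
\]
For these edges $|j_e|\le2\min(o_P,o_{P'})$. The last factor is at most
$(\chi(P)+\chi(P'))L_\chi|e|$ in modulus. By the Cauchy--Schwarz inequality, the
modulus of the sum is at most
\[
CL_\chi\Big(\sum_P\chi(P)^2o_P^2\Big)^{1/2}\|\nabla(v-\lambda)\|_{L^2(\omega(\chi))}.
\]
Now multiply \eqref{local} by $\chi(P)^2$, sum over $P$, and use Young's
inequality.
\end{proof}

We shall use a continuous piecewise linear vector field $G$ that is close to
$\nabla v$. At an interior vertex $P$, let $G(P)=\nabla v|_K$ for some
$K\subset\omega_P$. At a boundary vertex that is not a corner, do the same with
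an element that has an edge through $P$ on $\partial\Omega$. At a corner, let
$G(P)=0$. The tangential component of $G$ then vanishes on $\partial\Omega$, and
\begin{equation}\label{G}
|G-\nabla v|\le h_K\,Hv,\qquad|\nabla G|\le C\,Hv\qquad\text{on }K .
\end{equation}

\begin{lem}\label{lem:rh}
There is $\Lambda>1$ such that, for every $v\in U^h$ and every disc
$B\subset\R^2$,
\begin{equation}\label{rh}
\av{Hv}{2}{B}\le C\av{Hv}{1}{\Lambda B}+C\av{g}{2}{\Lambda B}.
\end{equation}
For large discs of radius $r$ we also have
\begin{equation}\label{cacc2}
\av{Hv}{2}{B}\le Cr^{-1}\av{\nabla v}{2}{\Lambda B}+C\av{g}{2}{\Lambda B}.
\end{equation}
\end{lem}

\begin{proof}
A disc that meets $\overline\Omega$ lies in a disc of twice the radius centered
in $\overline\Omega$, so it suffices to treat such centers. For small discs,
\eqref{rh} follows from Lemma~\ref{lem:disc}.

Let $B$ be large. By Lemma~\ref{lem:disc} we can choose $0\le\chi\le1$ with
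$L_\chi\le1/r$, equal to one on all elements that meet $B$, and with
$\omega(\chi)\subset B':=CB$. Lemma~\ref{lem:cacc} gives
\begin{equation}\label{cacc3}
\int_B(Hv)^2\le Cr^{-2}\int_{\omega(\chi)}|\nabla(v-\lambda)|^2+C\int_{B'}g^2
\end{equation}
for every affine $\lambda$ that vanishes on the sides meeting $B'$. The choice
$\lambda=0$ gives \eqref{cacc2}.

To prove \eqref{rh}, fix $\rho_0\le\diam\Omega$ such that no disc of radius less
than $\rho_0$ meets two parallel sides. Put $E=2B'\cap\Omega$ if the radius of
$B'$ is less than $\rho_0$, and $E=\Omega$ otherwise. In both cases
$\omega(\chi)\subset\overline E$ and $E\subset\Lambda B$. The set $E$ is convex
and contains a disc of radius $c\diam E$. With $\bar G$ the mean of $G$ on $E$,
the Sobolev--Poincar\'e and trace inequalities give
\[
\|G-\bar G\|_{L^2(E)}+\|G-\bar G\|_{L^1(\partial E)}\le C\|\nabla G\|_{L^1(E)} .
\]
Each side that meets $B'$, and every side in the second case, has a piece of
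length at least $c\diam E$ in $\partial E$. If $\tau$ is its tangent, then
$G\cdot\tau=0$ on that piece. Therefore
$|\bar G\cdot\tau|\diam E\le C\|\nabla G\|_{L^1(E)}$.

In the first case, take $\nabla\lambda=\bar G$ if $B'$ meets no side. If $B'$
meets exactly one side, let $\lambda$ vanish on it, with $\nabla\lambda$ equal to
the normal component of $\bar G$. In all remaining situations two nonparallel
tangents are available, and we take $\lambda=0$. Each choice gives
\[
\|G-\nabla\lambda\|_{L^2(E)}\le C\|\nabla G\|_{L^1(E)}\le C\|Hv\|_{L^1(E)} .
\]
By \eqref{G}, we also have
$\|G-\nabla v\|_{L^2(\omega(\chi))}\le C\sum_{K\subset\omega(\chi)}|K|\,Hv|_K
\le C\|Hv\|_{L^1(E)}$. Inserting both bounds into \eqref{cacc3} gives \eqref{rh}.
\end{proof}

Since \eqref{rh} holds for all discs, covering $B$ by boundedly many discs of
radius $r/\Lambda$ shows that it also holds with $\Lambda=2$. Gehring's lemma, in
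the form of Giaquinta and Modica \cite[Chapter~V, Proposition~1.1]{Gi}, states
that such an inequality between bounded nonnegative functions improves itself.
There is $p_0>2$, depending only on the constant in the inequality, such that
\begin{equation}\label{gehring}
\av{Hv}{p}{B}\le C\av{Hv}{2}{2B}+C\av{g}{p}{2B}
\qquad\text{for all discs $B$ and }2\le p\le p_0 .
\end{equation}

We also need two embeddings. Let $B$ be large, with radius $r\le C\diam\Omega$.
By \eqref{G} and Lemma~\ref{lem:disc},
$\sup_B|G-\nabla v|\le Cr\av{Hv}{2}{\Lambda B}$. The Sobolev and Morrey
inequalities for $G$ on the convex set $B\cap\Omega$ then give, for $2<p<\infty$,
\begin{align}
\av{\nabla v}{p}{B}&\le C\av{\nabla v}{2}{B}+Cr\av{Hv}{2}{\Lambda B},\label{sob}\\
\sup_B|\nabla v|&\le C\av{\nabla v}{2}{B}+Cr\av{Hv}{p}{\Lambda B}.\label{mor}
\end{align}

\begin{thm}\label{thm:reg}
Assume \textup{(M1)--(M3)}. There is a mesh-independent $p_0>2$ such that, for
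all $v\in U^h$,
\begin{align}
\|\nabla v\|_p+\|Hv\|_p&\le C\|L_hv\|_p,\qquad2\le p\le p_0,\label{reg}\\
\|\nabla v\|_\infty&\le C\|L_hv\|_p,\qquad p>2 .\label{lip}
\end{align}
In particular, the FVEM and FEM solutions satisfy
$\|\nabla u^h\|_\infty\le C\|f\|_p$ for $p>2$.
\end{thm}

\begin{proof}
Coercivity and Friedrichs' inequality give
\[
c\|\nabla v\|_2^2\le b(v,v)=(L_hv,\Pi_h^*v)\le C\|L_hv\|_2\|\nabla v\|_2 .
\]
Lemma~\ref{lem:cacc} with $\chi=1$ and $\lambda=0$ gives $\|Hv\|_2\le C\|g\|_2$.
This proves \eqref{reg} for $p=2$.

Now take a disc of radius $2\diam\Omega$ centered in $\Omega$. Applying
\eqref{sob}, \eqref{gehring}, and \eqref{mor} in this order proves both estimates
for $2<p\le p_0$. H\"older's inequality extends \eqref{lip} to larger $p$. The
last claim follows from $\|L_hu^h\|_p\le C\|f\|_p$.
\end{proof}

\subsection{Condition number in the $L^p$ norms}

For $F\in L^2(\R^2)^2$, let $TF=\nabla v$, where $v\in U^h$ solves
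\begin{equation}\label{divF}
b(v,w)=\int_\Omega F\cdot\nabla w,\qquad\forall w\in U^h .
\end{equation}
By coercivity, $\|TF\|_2\le C\|F\|_2$.

\begin{lem}\label{lem:harm}
There is $\Lambda>1$ such that $\sup_B|TF|\le C\av{TF}{2}{\Lambda B}$ for every
disc $B$ and every $F$ that vanishes on $\Lambda B$.
\end{lem}

\begin{proof}
As before, we may assume that the center lies in $\overline\Omega$. Small discs
are covered by Lemma~\ref{lem:disc}. If $r>\diam\Omega$, then $TF=0$.

Let $B$ be large with $r\le\diam\Omega$. By Lemma~\ref{lem:disc}, we can make
$L_hv$ vanish on any fixed multiple of $B$ by taking $\Lambda$ large enough.
There $g=|\nabla v|$. With fixed multiples $B_1\subset B_2\subset B_3$ of $B$,
the estimates \eqref{mor} and \eqref{gehring}, then \eqref{sob}, and then
\eqref{cacc2} give
\begin{align*}
\sup_B|\nabla v|&\le C\av{\nabla v}{2}{B}+Cr\av{Hv}{2}{B_1}+Cr\av{\nabla v}{p_0}{B_1}\\
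&\le C\av{\nabla v}{2}{B_2}+Cr\av{Hv}{2}{B_2}\le C\av{\nabla v}{2}{B_3}.\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm:cond}
Let $\Omega$ be a convex polygon, let $\D$ be as in \S\ref{sec:form}, and assume
\textup{(M1)--(M3)}. Then the FVEM and FEM stiffness matrices satisfy
\begin{equation}\label{main}
\kappa_p(A)\le C\quad(1<p<\infty),\qquad\kappa_\infty(A)\le C\ell_h .
\end{equation}
Moreover, let $x$ be an interior point of an element $K$, let
$B_i=B(x,2^ih_K)$, and let $I=\lceil\log_2(\diam\Omega/h_K)\rceil$. Then
\begin{equation}\label{pointwise}
|TF(x)|\le C\sum_{i=0}^{I}\av{F}{2}{B_i}.
\end{equation}
\end{thm}

\begin{proof}
We use the following case of a theorem of Shen \cite[Theorem~3.1]{Sh}. Let $T$
be a bounded sublinear operator on $L^2(\R^2)$, let $q>2$, and let
$\alpha_2>\alpha_1>1$. Suppose that $\av{TF}{q}{B}\le C\av{TF}{2}{\alpha_1B}$ for
all discs $B$ and all bounded, compactly supported $F$ that vanish on
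$\alpha_2B$. Then $T$ is bounded on $L^p$ for $2<p<q$, with a norm depending only
on $p$ and these data.

Lemma~\ref{lem:harm} verifies the hypothesis for every $q$ and for each
component of $F$. Hence $\|TF\|_p\le C\|F\|_p$ for $2\le p<\infty$. The adjoint
of $T$ is the same operator built from $\D_h^T$, which also satisfies \eqref{Dh}.
Duality therefore gives the range $1<p<2$. Taking the infimum over $F$ proves the
first bound in \eqref{main}.

For \eqref{pointwise}, write $F=\sum_{i=0}^IF_i$ on $\Omega$. Here $F_0$ is the
restriction to $B_0$, and $F_i$ is the restriction to $B_i\setminus B_{i-1}$.
Since $TF_0$ is constant on $K$, we have $|TF_0(x)|\le Ch_K^{-1}\|TF_0\|_2$. For
$i\ge1$, Lemma~\ref{lem:harm} on $\Lambda^{-1}B_{i-1}$ gives
$|TF_i(x)|\le C(2^ih_K)^{-1}\|TF_i\|_2$. Together with
$\|TF_i\|_2\le C\|F_i\|_2$, this proves \eqref{pointwise}. The second bound in
\eqref{main} follows because $I+1\le C\ell_h$.
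\end{proof}

\section{Error estimates}\label{sec:err}

\subsection{Error in the gradient}

\begin{thm}\label{thm:grad}
Assume \textup{(M1)--(M3)}, and let $u^h$ be the FVEM or FEM solution of
\eqref{bvp}. Then
\begin{align}
\|\nabla(u-u^h)\|_\infty&\le C\ell_h\inf_{w\in U^h}\|\nabla(u-w)\|_\infty,
&&u\in C^1(\overline\Omega),\label{e1}\\
\|\nabla(u-u^h)\|_\infty&\le Ch^\alpha\Big(1+\ln\frac{\diam\Omega}h\Big)\|u\|_{C^{1,\alpha}},
&&u\in C^{1,\alpha}(\overline\Omega),\ 0<\alpha\le1,\label{e2}\\
\|\nabla(u-u^h)\|_p&\le C\|\tilde h\,\nabla^2u\|_p,
&&u\in W^{2,p}(\Omega),\ 1<p<\infty .\label{e3}
\end{align}
For FEM one also has
$\|\nabla(u-u^h)\|_p\le C\inf_{w\in U^h}\|\nabla(u-w)\|_p$ for $1<p<\infty$.
\end{thm}

\begin{proof}
The exact solution satisfies the flux balance \eqref{fvem}. By
Lemma~\ref{lem:flux}, for any $w\in U^h$ we have $\nabla(u^h-w)=TF$, where
$F=F(u-w)$ for FVEM and $F=\D\nabla(u-w)$ for FEM. In both cases
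$|F|\le C\|\nabla(u-w)\|_{L^\infty(K)}$ on $K$. So \eqref{e1} and the last claim
follow from Theorem~\ref{thm:cond}.

Now take $w=I_hu$. If $u\in C^{1,\alpha}$, the Lipschitz continuity of $\tilde h$
gives
\[
|F|\le C\min(h,2^ih_K)^\alpha\|u\|_{C^{1,\alpha}}\quad\text{on }B_i .
\]
Summing in \eqref{pointwise} gives \eqref{e2}.

If $u\in W^{2,p}$, the trace and interpolation inequalities give
$|F(u-I_hu)|\le Ch_K^{-1}\|\nabla^2u\|_{L^1(K)}$ on $K$. Hence
$\|F\|_p\le C\|\tilde h\nabla^2u\|_p$ for FVEM, and the same bound is standard
for FEM. This proves \eqref{e3}.
\end{proof}

The logarithm in \eqref{e2} involves only the largest element. Under
(M1)--(M3), local refinement of any depth therefore preserves this bound.

\subsection{Error in the solution}

\begin{thm}\label{thm:val}
Assume \textup{(M1)} and \textup{(M2)}, and let $u^h$ be the FEM solution of
\eqref{bvp}. Then
\begin{align}
\|u-u^h\|_2&\le C\|\tilde h^2\nabla^2u\|_2,&&u\in H^2(\Omega),\label{e4}\\
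\|u-u^h\|_\infty&\le C\ell_h\inf_{w\in U^h}\|u-w\|_\infty,&&u\in C(\overline\Omega).\label{e5}
\end{align}
\end{thm}

\begin{proof}
Let $\psi\in H_0^1(\Omega)\cap C(\overline\Omega)$ and $z\in U^h$. Integration
by parts on each element gives
\begin{equation}\label{ibp}
\Big|\int_\Omega\D\nabla\psi\cdot\nabla z\Big|
\le C\sum_Kh_K^2\,\big(Hz+|\nabla z|\big)\big|_K\,\|\psi\|_{L^\infty(K)} .
\end{equation}

Let $\epsilon=u^h-I_hu$, and let $z\in U^h$ solve $b(z,w)=(\epsilon,w)$ for all
$w\in U^h$. By \eqref{reg}, $\|Hz\|_2+\|\nabla z\|_2\le C\|\epsilon\|_2$.
Galerkin orthogonality gives
$\|\epsilon\|_2^2=\int_\Omega\D\nabla(u-I_hu)\cdot\nabla z$. Now \eqref{ibp} and
$\|u-I_hu\|_{L^\infty(K)}\le Ch_K\|\nabla^2u\|_{L^2(K)}$ prove \eqref{e4}.

For \eqref{e5}, fix an interior vertex $P_0$, and let $z\in U^h$ solve
$b(z,w)=w(P_0)$ for all $w\in U^h$. The inverse and Sobolev inequalities give
$\|z\|_\infty\le C\sqrt q\,h_{\min}^{-2/q}\|\nabla z\|_2$ for $q\ge2$, with $C$
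independent of $q$. Taking $q=2\ell_h$ and using $b(z,z)=z(P_0)$, we find
$\|\nabla z\|_2^2\le C\ell_h$.

Apply Lemma~\ref{lem:cacc} to $z$ with $\chi(x)=|x-P_0|$ and $\lambda=0$. Since
$L_hz$ is supported in $K_{P_0}^*$, this gives
$\sum_P|P-P_0|^2o_P^2\le C\|\nabla z\|_2^2$. For $P\ne P_0$, (M1) implies
$|P-P_0|\ge c\max(h_P,h_{P_0})$. Hence
\[
\sum_{P\ne P_0}\frac{h_P^2}{|P-P_0|^2}
\le C\int_\Omega\frac{\mathrm dx}{(|x-P_0|+h_{P_0})^2}\le C\ell_h .
\]
Also $h_{P_0}o_{P_0}\le C\|\nabla z\|_2$. The Cauchy--Schwarz inequality now
yields $\|Hz\|_1\le C\sum_Ph_Po_P\le C\ell_h$. Finally,
$(u^h-w)(P_0)=\int_\Omega\D\nabla(u-w)\cdot\nabla z$, and \eqref{ibp} proves
\eqref{e5}.
\end{proof}

\section{Examples}\label{sec:ex}

All examples are computed exactly. They use $\D=I$, so the two methods have the
same stiffness matrix and (M3) is void.

\begin{exam}
Start from a mesh of right isosceles triangles and refine it by any sequence of
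conforming bisections of hypotenuses. All elements remain right isosceles, so
\eqref{muangle} gives (M2) with $c_*=1/4$. The element size may be halved within
a bounded number of layers, as often as desired. The results of
\S\ref{sec:cond} and \S\ref{sec:err} hold for all these meshes with the same
constants. \qed
\end{exam}

\begin{exam}\label{ex:zigzag}
Let $\Omega=(0,1)^2$, $n\ge4$, and $\eta=1/n$. Divide $\Omega$ into squares of
side $\eta$, and cut each along the diagonal of direction $(1,1)$. We remesh only
the square $[0,\eta]^2$. Fix $0<a\le1/4$ and $J\ge2$, put $\sigma=a^2/2$, and set
\[
X_j=\eta\sigma^j(1,1),\qquad Y_j=\eta\sigma^j(a,0),\qquad0\le j\le J .
\]
Below the diagonal use the triangles
\[
X_jY_jX_{j+1},\qquad Y_jX_{j+1}Y_{j+1},\qquad0\le j<J,
\]
together with the triangle joining $X_0,Y_0,(\eta,0)$ and the triangle joining
$X_J,Y_J,(0,0)$. Above the diagonal use their mirror images. Call this mesh
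$\mathcal T(a,n,J)$.

The points $X_0,Y_0,X_1,Y_1,\dots$ alternate between two rays, and their
distances from the origin have the constant ratio $a/\sqrt2$. So all the
displayed triangles are similar. Their angles $\alpha,\beta,\gamma$, in the order
in which the vertices are listed, satisfy
\[
\cot\alpha=\frac2a-1,\qquad\cot\beta=-\frac{2-4a+a^2}{2-a^2},\qquad\cot\gamma=1-a .
\]
Hence (M1) holds with $\theta$ depending only on $a$. For $a=1/4$ the cotangents
are $7$, $-17/31$, and $3/4$, and all angles of the mesh lie between $8^\circ$
and $127^\circ$. In this case \eqref{muangle} gives $\mu_{X_j}<0$ for
$1\le j<J$. \qed
\end{exam}

\begin{thm}\label{thm:counter}
Let $\Omega=(0,1)^2$ and $\D=I$. Let $f\ge0$ be smooth, not identically zero, and
supported in $(\frac12,\frac34)^2$. Then $u\in C^\infty(\overline\Omega)$, and
the FVEM and FEM solutions on $\mathcal T(a,n,J)$ have the following properties.
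\begin{enumerate}
\item[\textup{(a)}] For $a=1/4$ one has $\|\nabla u^h\|_\infty\ge c_n(6/5)^J$,
with $c_n>0$ independent of $J$. In particular, $J=J(n)$ can be chosen so that
$h\to0$ and $\|\nabla u^h\|_\infty\to\infty$ as $n\to\infty$.
\item[\textup{(b)}] For each $p>4$ there is $a$ such that, for fixed $n$,
$\|\nabla u^h\|_p$ grows exponentially with $J$.
\end{enumerate}
The condition numbers $\kappa_\infty(A)$ in \textup{(a)} and $\kappa_p(A)$ in
\textup{(b)} also grow at least exponentially with $J$, whereas $\ell_h$ grows
linearly.
\end{thm}

\begin{proof}
Smoothness of $u$ follows by odd reflection. Put $u_j=u^h(X_j)$. For $j\ge1$ the
load at $X_j$ vanishes, and the interior neighbors of $X_j$ lie on the diagonal.
The cotangent formula gives
\[
k\,u_{j-1}+d\,u_j+k\,u_{j+1}=0\quad(1\le j<J),\qquad k\,u_{J-1}+d_Ju_J=0,
\]
where
\[
k=-\cot\beta\in[\tfrac12,1),\qquad d=2(\cot\alpha+\cot\beta+\cot\gamma)\in(2,4/a).
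\]
The triangle $X_{J-1}Y_{J-1}X_J$ and its mirror image alone contribute
$\cot\alpha+\cot\beta>1$ to $d_J$. Solving backward gives $u_j=-r_ju_{j-1}$, with
\[
r_J=\frac k{d_J}\in(0,1),\qquad r_j=\frac{k}{d-kr_{j+1}}\in\Big[\frac kd,1\Big)
\quad(1\le j<J).
\]
Hence $|u_j|\ge(k/d)^j|u_0|$ for $j<J$.

Next we bound $u_0$ from below. Let $S_*$ be the principal submatrix of $A$ on
the interior nodes of the square grid. It does not depend on $J$, and its
off-diagonal entries are those of the five-point stencil. Eliminating
$u_1,\dots,u_J$ gives a Schur complement $S_J$ that differs from $S_*$ only in
the diagonal entry at $X_0$, which is lower by $kr_1$.

Both matrices are symmetric positive definite and irreducible, with nonpositive
off-diagonal entries. Their inverses are therefore entrywise positive, and
$S_J^{-1}-S_*^{-1}=S_J^{-1}(S_*-S_J)S_*^{-1}$ is entrywise nonnegative. The load
on the grid nodes is nonnegative, nonzero, and independent of $J$. So $u_0$ has a
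positive lower bound independent of $J$.

The triangle $Y_{j-1}X_jY_j$ has two vertices on the $x$-axis, so
$|\nabla u^h|=|u_j|/(\eta\sigma^j)$ on it. Its area is a fixed multiple of
$\eta^2\sigma^{2j}$. Taking $j=J-1$ gives
\[
\|\nabla u^h\|_p\ge c(a,n,p,f)\Big(\frac kd\,\sigma^{2/p-1}\Big)^{J}.
\]
For $a=1/4$ we have $k=17/31$, $d=893/62$, and $\sigma=1/32$. With $p=\infty$ the
base is $1088/893>6/5$, which proves (a). In general $k/d\ge a/8$, so for $p>4$
the base is at least $a^{4/p-1}/8$. This exceeds one for small $a$, which proves
(b).

Finally, the load is produced by the field $\nabla u$ for FEM and $F(u)$ for
FVEM. Both are bounded independently of $J$. The claim on the condition numbers
follows from \eqref{kappa}.
\end{proof}

The cause is an alternating discrete mode that decays more slowly than the
element size. It is not an effect of the corner. Reflecting the mesh in both
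axes, and $f$ oddly, gives the same growth at an interior point of $(-1,1)^2$.

\begin{exam}\label{ex:slab}
Condition (M1) cannot be dropped either. Let $\varepsilon=n^{-2}$ and
$\Omega=(0,1)\times(-1,1)$. Use the grid lines $x=i/n$ and
$y=-1,-\varepsilon,\varepsilon,1$, and cut each rectangle into two right
triangles. Then (M2) holds with $c_*=1/4$.

Let $v=\pm(-1)^i$ at the interior nodes $(i/n,\pm\varepsilon)$. In the thin layer
$|\partial_yv|=n^2$ except on the two end triangles, so
$\|\nabla v\|_p\ge cn^{2-2/p}$. Along each row the entries $r_i$ of $Av$
alternate in sign and have size $O(n)$. Their modulus is constant except at the
two ends, so their partial sums are $O(n)$.

On the tall triangle that has the edge from node $i$ to node $i+1$ of a row, put
$F=(-2\sum_{1\le m\le i}r_m,\,0)$, and put $F=0$ elsewhere. This field produces
$Av$. Hence $\|Av\|_{-1,p}\le Cn$, and $\kappa_p(A)\ge cn^{1-2/p}$ for every
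$p>2$. \qed
\end{exam}

\section{Conclusions}\label{sec:concl}

We have examined how linear FVEM and FEM amplify flux perturbations on
shape-regular triangulations of a convex polygon. When the circumcentric cells
have uniformly positive signed area, and for FVEM the mesh is sufficiently fine,
the rate at which the element size varies is irrelevant. The discrete operator
then has its own $W^{2,p}$ regularity for $2\le p\le p_0$
(Theorem~\ref{thm:reg}). Its condition number is bounded in $L^p$ for
$1<p<\infty$ and is at most logarithmic in $L^\infty$ (Theorem~\ref{thm:cond}).
The error estimates of \S\ref{sec:err} follow. Without the area condition, local
refinement with a fixed minimum angle can make the computed gradient of a smooth
solution arbitrarily large (Theorem~\ref{thm:counter}).

The results have limits. Neither (M1) nor (M2) can simply be omitted, but (M2) is
not necessary, since quasi-uniform meshes give stability without it \cite{RS}.
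For the Laplacian, the minimum angle that by itself guarantees \eqref{main} is
located only between $8^\circ$ and $30^\circ$. We have not determined whether
the logarithm in \eqref{e1} is needed. The proof relies on the planar area form
and on linear elements, and it says nothing about three dimensions or higher
degrees.

\section*{Appendix A: The expression for $\mu_P$}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The map $\D(P)^{-1/2}$ multiplies all areas by the same factor, so we may assume
$\D(P)=I$. Angles and lengths in this appendix thus refer to the metric
$\D(P)^{-1}$. For scalar diffusion the angles are the Euclidean ones.

Let $K\subset\omega_P$ have the angle $\alpha_K$ at $P$ and the other angles
$\beta_K$ and $\gamma_K$. Let $l_\beta$ and $l_\gamma$ be the lengths of the
edges opposite to these two angles. Consecutive circumcenters lie on the
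perpendicular bisector of the common edge. So $\mu_P$ is the sum of the signed
areas of the right triangles formed by $P$, an edge midpoint, and a
circumcenter. By the law of sines,
\begin{equation}\label{muangle}
\mu_P=\frac18\sum_{K\subset\omega_P}\big(l_\beta^2\cot\beta_K+l_\gamma^2\cot\gamma_K\big)
=\frac14\sum_{K\subset\omega_P}|K|\,\big(1+\cot\beta_K\cot\gamma_K\big).
\end{equation}
Condition (M2) therefore holds at $P$ in each of the following cases.

\emph{Angles above $30^\circ$.} We have
$1+\cot\beta_K\cot\gamma_K=\cos(\beta_K-\gamma_K)/(\sin\beta_K\sin\gamma_K)$. If
all angles in the patch are at least $\theta_0>\pi/6$, then
$|\beta_K-\gamma_K|\le\pi-3\theta_0<\pi/2$. So (M2) holds with
$c_*=\frac14\cos(\pi-3\theta_0)$.

\emph{Delaunay patches.} Suppose that, for each edge $e$ at $P$, the two opposite
angles $\beta_e,\beta_e'$ have a sum of at most $\pi$. Then
$\cot\beta_e+\cot\beta_e'\ge0$, and
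\[
\mu_P=\frac18\sum_{e\ni P}|e|^2(\cot\beta_e+\cot\beta_e')
\ge\frac18\min_{e\ni P}|e|^2\sum_{K\subset\omega_P}(\cot\beta_K+\cot\gamma_K).
\]
Since $\cot\beta_K+\cot\gamma_K\ge\sin\alpha_K$, condition (M1) gives (M2), with
$c_*$ depending only on $\theta$ and $\overline d/\underline d$.

\emph{Three-direction patches.} Suppose that $\omega_P$ is an affine image of six
equilateral triangles. The products of pairs of cotangents in a triangle sum to
one, so \eqref{muangle} gives $\mu_P=|\omega_P|/3$. This holds for every $\D(P)$
and for arbitrarily obtuse elements, for which the stiffness matrix has positive
off-diagonal entries.

\begin{thebibliography}{99}

\bibitem{BR} R.~E. Bank and D.~J. Rose, Some error estimates for the box method,
\emph{SIAM J. Numer. Anal.} 24 (1987), 777--787.

\bibitem{BS} R.~E. Bank and L.~R. Scott, On the conditioning of finite element
equations with highly refined meshes, \emph{SIAM J. Numer. Anal.} 26 (1989),
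1383--1394.

\bibitem{BG} C.~Bavard and \'E.~Ghys, Polygones du plan et poly\`edres
hyperboliques, \emph{Geom. Dedicata} 43 (1992), 207--224.

\bibitem{BPW} A.~I. Bobenko, H.~Pottmann, and J.~Wallner, A curvature theory for
discrete surfaces based on mesh parallelity, \emph{Math. Ann.} 348 (2010), 1--24.

\bibitem{CL} S.-H. Chou and Q.~Li, Error estimates in $L^2$, $H^1$ and $L^\infty$
in covolume methods for elliptic and parabolic problems: a unified approach,
\emph{Math. Comp.} 69 (2000), 103--120.

\bibitem{DGS} A.~Demlow, J.~Guzm\'an, and A.~H. Schatz, Local energy estimates for
the finite element method on sharply varying grids, \emph{Math. Comp.} 80 (2011),
1--9.

\bibitem{DLSW} A.~Demlow, D.~Leykekhman, A.~H. Schatz, and L.~B. Wahlbin, Best
approximation property in the $W^1_\infty$ norm for finite element methods on
graded meshes, \emph{Math. Comp.} 81 (2012), 743--764.

\bibitem{DS} A.~Demlow and R.~Stevenson, Convergence and quasi-optimality of an
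adaptive finite element method for controlling $L_2$ errors, \emph{Numer. Math.}
117 (2011), 185--218.

\bibitem{DRS} L.~Diening, J.~Rolfes, and A.~J. Salgado, Pointwise gradient
estimate of the Ritz projection, \emph{SIAM J. Numer. Anal.} 62 (2024),
1212--1225.

\bibitem{DSS} L.~Diening, T.~Scharle, and E.~S\"uli, Uniform H\"older-norm bounds
for finite element approximations of second-order elliptic equations,
\emph{IMA J. Numer. Anal.} 41 (2021), 1846--1898.

\bibitem{Er} K.~Eriksson, An adaptive finite element method with efficient maximum
norm error control for elliptic problems, \emph{Math. Models Methods Appl. Sci.} 4
(1994), 313--329.

\bibitem{ELL} R.~E. Ewing, T.~Lin, and Y.~Lin, On the accuracy of the finite volume
element method based on piecewise linear polynomials, \emph{SIAM J. Numer. Anal.}
39 (2002), 1865--1888.

\bibitem{Gi} M.~Giaquinta, \emph{Multiple Integrals in the Calculus of Variations
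and Nonlinear Elliptic Systems}, Princeton University Press, 1983.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, Springer, 2001.

\bibitem{Hu} W.~Huang, Discrete maximum principle and a Delaunay-type mesh
condition for linear finite element approximations of two-dimensional anisotropic
diffusion problems, \emph{Numer. Math. Theory Methods Appl.} 4 (2011), 319--334.

\bibitem{KHX} L.~Kamenski, W.~Huang, and H.~Xu, Conditioning of finite element
equations with arbitrary anisotropic meshes, \emph{Math. Comp.} 83 (2014),
2187--2211.

\bibitem{LCW} R.~Li, Z.~Chen, and W.~Wu, \emph{Generalized Difference Methods for
Differential Equations}, Marcel Dekker, 2000.

\bibitem{Ma} C.~G. Makridakis, On the Babu\v ska--Osborn approach to finite element
analysis: $L^2$ estimates for unstructured meshes, \emph{Numer. Math.} 139 (2018),
831--844.

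\bibitem{NW} M.~Neilan and M.~Wu, Discrete Miranda--Talenti estimates and
applications to linear and nonlinear PDEs, \emph{J. Comput. Appl. Math.} 356
(2019), 358--376.

\bibitem{RS} R.~Rannacher and R.~Scott, Some optimal error estimates for piecewise
linear finite element approximations, \emph{Math. Comp.} 38 (1982), 437--445.

\bibitem{Sh} Z.~Shen, Bounds of Riesz transforms on $L^p$ spaces for second order
elliptic operators, \emph{Ann. Inst. Fourier} 55 (2005), 173--197.

\bibitem{WHL} X.~Wang, W.~Huang, and Y.~Li, Conditioning of finite volume element
method for diffusion problems with general simplicial meshes, arXiv:1802.01416,
2018.

\bibitem{We} H.~Weyl, \"Uber die Starrheit der Eifl\"achen und konvexen Polyeder,
\emph{Sitzungsber. Preuss. Akad. Wiss.} (1917), 250--266.

\end{thebibliography}

\end{document}
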